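# A sequential derivative based criterion for fixing groups of variables at a cost independent of dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models with $n$ independent uniformly distributed inputs and square integrable first derivatives are considered. A sequential derivative based criterion for ranking the inputs is introduced. If $1/\alpha+1/\beta\le1$, then for every $k$, retaining the first $\alpha k$ inputs leaves an expected error of at most $\beta$ times that of the best $k$ inputs, plus $\varepsilon\nu$. Here $\nu$ is the mean squared norm of the gradient. The number of gradient evaluations depends only on $\beta/\varepsilon$. This dependence is exponential in general, and polynomial if $\nu$ is replaced by its fourth moment analogue. It is proved that for $1/\alpha+1/\beta>1$ no method using values and gradients gives this guarantee at a cost independent of $n$. Without derivatives, or with a design fixed in advance, no pair $(\alpha,\beta)$ can be attained at such a cost.

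*Keywords:* Global sensitivity analysis; Factor fixing; Derivative based global sensitivity measure; Monte Carlo method; Sequential design

## 1. Introduction

A model with many inputs is usually simplified by fixing those that matter little. The error of fixing a group $y$ is measured by its total variance $D_y^{tot}$. One prescribed group can be tested by the Monte Carlo method. However, a model with $n$ inputs has $2^n$ groups, and the practical problem is to choose among them.

Sobol' and Kucherenko [1] proposed a derivative based criterion $\tau_y$ for this purpose. Such criteria are attractive because an adjoint code returns all $n$ derivatives for the price of a few model evaluations. It was proved in [1] that $D_y^{tot}\le24\tau_y/\pi^2$, and it was shown by an example that ranking by $\tau_i$ can mislead. This leaves open whether derivatives can deliver a *nearly best* group at a cost independent of $n$. Better one-factor estimates do not settle the question, since even exact total indices and exact Shapley effects can select very poor groups.

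The present paper answers the question for independent uniform inputs. Let $D_k^*$ be the smallest error possible with $k$ retained variables, and let $\nu=\int|\nabla f|^2dx$. We ask for at most $\alpha k$ retained variables with expected error at most $\beta D_k^*+\varepsilon\nu$. For every $\varepsilon>0$ this can be achieved with a number of gradient evaluations independent of $n$ and $k$ if and only if

$$\frac1\alpha+\frac1\beta\le1 .$$

A single ranking serves all $k$ and all such pairs. Derivatives and a sequential choice of points are both necessary.

The paper is organized as follows. Section 2 contains the definitions. Section 3 introduces the criterion and states the theorems. The upper bounds are proved in Sections 4 and 5. Section 6 gives a counterexample for the usual rankings, and Section 7 proves the impossibility results. Normal inputs are discussed in Section 8. The last two sections contain conclusions.

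Total indices and their use for factor fixing go back to [2,3]. Derivative based upper bounds were developed in [4–7]; they do not compare the selected group with the best one. Shapley effects [8] can be estimated from $n+1$ values per trial [9]. Best groups are extracted from a tensor surrogate in [10]. The set function $D_y^{tot}$ is submodular, so an ideal ranking exists by [11]. For Boolean functions, Blais et al. [12] used submodular minimization and the trade-off $(2,2)$ to obtain a test whose cost is polynomial in $k$. The general method of [13] minimizes a bounded submodular function from $\tilde O(n/\varepsilon^2)$ of its values. The costs obtained below depend on neither $k$ nor $n$.

Several tools are borrowed: the Lovász extension and its smoothing [14,15], weighted Shapley allocations [16], the adaptive gradient method [17], two-point derivative formulas for variances [18,19], Talagrand's use of hypercontractivity [20], and conditioning of a Gaussian model on the past of an iteration [21].

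## 2. Global sensitivity indices and factor fixing

### 2.1. Total variances

Let $f$ be defined on $[0,1]^n$ with Lebesgue measure, and let $D$ be its variance. Groups of variables are identified with sets of indices. The fixed group is denoted by $y$ and its complement, the retained group, by $z$. Put

$$D_y^{tot}=\int\Big[f(x)-\int f\,dy\Big]^2dx,\qquad D_k^*=\min_{|z|\le k}D_y^{tot}.$$

The total index is $S_y^{tot}=D_y^{tot}/D$. Fixing $y$ at a random point gives the mean squared error $2D_y^{tot}$ [3].

### 2.2. Derivatives

Assume that $f$ and its weak derivatives $g_i=\partial f/\partial x_i$ belong to $L_2$. Denote

$$\nu_i=\|g_i\|_2^2,\qquad \nu=\sum_i\nu_i,\qquad \mu=\sum_i\|g_i\|_4^2\ge\nu .$$

The sum of the criteria $\tau_i$ of [1] lies between $\nu/24$ and $\nu/6$. The quantity $\mu$ is finite exactly when the crude Monte Carlo estimators of the $\tau_i$ have finite variances.

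Expand $f$ in the orthonormal products of the functions $1,\sqrt2\cos\pi x_i,\sqrt2\cos2\pi x_i,\dots$ Let $a_m$ be the squared coefficient with multi-index $m\ne0$, and let $|m|^2=\sum m_i^2$. Then

$$D_y^{tot}=F(y):=\sum_{m:\ m_i\ne0\text{ for some }i\in y}a_m,\qquad \nu_i=\pi^2\sum_m m_i^2a_m. \tag{2.1}$$

### 2.3. The loss of a ranking

Suppose that each retained variable has a price $\lambda\ge0$, and put

$$J_\lambda(y)=F(y)+\lambda(n-|y|),\qquad J^*(\lambda)=\min_yJ_\lambda(y).$$

A *tail* of a ranking $\sigma$ consists of its last $j$ variables, $0\le j\le n$. The *loss* of $\sigma$ is defined by

$$L_\sigma(\lambda)=\min_{y\text{ a tail}}J_\lambda(y)-J^*(\lambda),\qquad L_\sigma=\sup_{\lambda\ge0}L_\sigma(\lambda).$$

Clearly $L_\sigma\le D\le\nu/\pi^2$. The next statement is the standard Lagrangian argument, as in [12].

**Assertion 1.** *Let $\alpha>1$, $\beta=\alpha/(\alpha-1)$ and $k\ge1$. If the first $\min(n,\lfloor\alpha k\rfloor)$ variables of $\sigma$ are retained, then $D_y^{tot}\le\beta(D_k^*+L_\sigma)$.*

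**Proof.** Take $L>L_\sigma$ and $\lambda=(D_k^*+L)/((\alpha-1)k)$. Some tail $y'$ satisfies $J_\lambda(y')\le D_k^*+\lambda k+L=\lambda\alpha k$. It retains at most $\alpha k$ variables, so $y\subseteq y'$. Hence $F(y)\le\lambda\alpha k=\beta(D_k^*+L)$. Now let $L\downarrow L_\sigma$. □

### 2.4. Methods

One *run* returns $f$ and $\nabla f$ at one point. A method may be randomized, and may choose each point using the earlier answers.

A pair $(\alpha,\beta)$ with $\alpha,\beta\ge1$ is called *attainable* if for every $\varepsilon>0$ there is a number $N$ with the following property. For all $n$ and $k$, some method with $N$ runs retains at most $\alpha k$ variables and satisfies

$$\mathsf E D_y^{tot}\le\beta D_k^*+\varepsilon\nu \tag{2.2}$$

for every continuously differentiable model.

## 3. Importance criterion $\theta_i$

### 3.1. A two-point formula

For $r>0$ and $a,b\in[0,1]$ put

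$$p_r(a,b)=1+2\sum_{j\ge1}e^{-rj^2}\cos\pi ja\cos\pi jb,\qquad \omega_r(a,b)=\frac{2\sum_{j\ge1}e^{-rj^2}\sin\pi ja\sin\pi jb}{p_r(a,b)} .$$

The density $p_r(a,\cdot)$ is sampled by adding to $a$ a centered normal variable of variance $2r/\pi^2$ and reflecting the result into $[0,1]$. We have

$$|\omega_r|\le\min(1,5e^{-r}). \tag{3.1}$$

Indeed, let $\vartheta>0$ be the density of that normal variable modulo 2. The denominator and numerator of $\omega_r$ are $\vartheta(a-b)\pm\vartheta(a+b)$, so $|\omega_r|\le1$. If $e^{-r}\le1/5$, then $2\sum_j e^{-rj^2}\le\frac52e^{-r}\le\frac12$, which gives the second bound.

Let $x$ be uniform, and draw the $x_j'$ independently from the densities $p_{r_j}(x_j,\cdot)$. Then $x'$ is uniform too. The expansion of $g_i$ contains sines in $x_i$ and cosines in the other variables. Therefore

$$\mathsf E\big[\omega_{r_i}(x_i,x_i')g_i(x)g_i(x')\big]=\pi^2\sum_m m_i^2a_m\exp\Big(-\sum_jr_jm_j^2\Big). \tag{3.2}$$

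Fix $R\ge1$. For $t\in[0,1]^n$ put $w_i=e^{Rt_i}$ and

$$\phi_i(t)=\sum_m a_m\frac{w_im_i^2}{\sum_jw_jm_j^2}. \tag{3.3}$$

To estimate these numbers, take $s=\xi e^{-v}$, where $\xi$ is standard exponential and $v$ is independent and uniform on $[-1,R]$. The density of $s$ is

$$\kappa(s)=\frac1{R+1}\int_{-1}^Re^{v-se^v}dv=\frac{e^{-s/e}-e^{-se^R}}{(R+1)s}.$$

Draw $x,x'$ as above with $r_j=sw_j$, and set

$$G_i=\frac{w_i}{\pi^2\kappa(s)}\,\omega_{r_i}(x_i,x_i')\,g_i(x)g_i(x'). \tag{3.4}$$

Two runs give all $n$ numbers $G_i$. Integrating (3.2) over $s$ shows that $\mathsf EG_i=\phi_i(t)$; absolute convergence follows from (3.1).

### 3.2. The criterion

Choose a bounded nonincreasing *price schedule* $\lambda(u)\ge0$, $0\le u\le1$, and put $\psi(t)=\int_t^1\lambda(u)\,du$. Start from $t^1=(1,\dots,1)$. For $q=1,\dots,T$, compute a new vector $G^q$ by (3.4) at $t=t^q$, and set

$$h_i^q=\Big(\sum_{l\le q}(G_i^l)^2\Big)^{1/2},\qquad t_i^{q+1}=\arg\min_{0\le t\le1}\Big\{G_i^qt+\psi(t)+\frac{h_i^q}2(t-t_i^q)^2\Big\}. \tag{3.5}$$

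While $h_i^q=0$, keep $t_i^{q+1}=1$. For a constant price, $t_i^{q+1}$ is simply $t_i^q-(G_i^q-\lambda)/h_i^q$ clipped to $[0,1]$.

The criterion is

$$\theta_i=1-\bar t_i,\qquad \bar t_i=\frac1T\sum_{q=1}^Tt_i^q .$$

Variables are ranked by decreasing $\theta_i$. The groups $y_u=\{i:\bar t_i>u\}$ are tails of this ranking.

To treat all prices at once we use pilot numbers $b_i\ge0$. Put $B=\sum b_i$ and $H(\lambda)=\sum\min(b_i,\lambda)$, and define the schedule by

$$H(\lambda(u))=(1-u)B,\qquad 0\le\lambda(u)\le\max_i b_i. \tag{3.6}$$

### 3.3. Main results

**Theorem 1.** *Let $\mu<\infty$ and $R=T^{1/3}$.*

*(a) For a constant price $\lambda$, $N=2T$ runs and an independent uniform $u$,*
$$\mathsf EJ_\lambda(y_u)\le J^*(\lambda)+2\mu N^{-1/3}.$$

*(b) Let $\pi^2b_i$ be the crude Monte Carlo estimate of $\nu_i$ from $T$ additional runs, so that $N=3T$. With the schedule (3.6),*
$$\mathsf EL_\sigma\le\mu N^{-1/6}.$$

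**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for every $N\ge2$. A modification of the criterion uses at most $N$ runs and satisfies*
$$\mathsf EL_\sigma\le C\nu/\ln N$$
*for all $n$ and all models with $\nu<\infty$. For every method with $N$ runs there is a smooth nonconstant model, of dimension $O(\ln N)$, with $\mathsf EL_\sigma\ge c\nu/\ln N$.*

**Theorem 3.** *A pair $(\alpha,\beta)$ is attainable if and only if $1/\alpha+1/\beta\le1$.*

**Theorem 4.** *No pair $(\alpha,\beta)$ is attainable by methods whose points are chosen in advance, even at random. No pair is attainable by sequential methods that use only values of $f$.*

The first two theorems compare one ranking with all $2^n$ groups. Neither method needs to know $\nu$ or $\mu$. The third theorem shows that the trade-off in Assertion 1 cannot be improved at a cost independent of dimension. The fourth covers, in particular, every criterion computed from a fixed Monte Carlo or quasi-Monte Carlo sample of gradients. The negative statements in Theorems 3 and 4 remain true for infinitely differentiable models, with $\mu$ in place of $\nu$ in (2.2).

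## 4. Analysis of the criterion

In Assertions 2 and 3 the $a_m$ may be any nonnegative weights with $\sum|m|^2a_m<\infty$. The quantities $F$, $J$, $L_\sigma$ and $\phi$ are defined from these weights.

**Assertion 2.** *Suppose that the vectors used in (3.5) satisfy, conditionally on the past, $|\mathsf EG_i^q-\phi_i(t^q)|\le\varepsilon_i$ and $\mathsf E(G_i^q)^2\le V_i$. Then*

$$\mathsf E\int_0^1\big[J_{\lambda(u)}(y_u)-J^*(\lambda(u))\big]du\le\frac1R\sum_ma_m\ln|m|^2+\frac5{2\sqrt T}\sum_i\sqrt{V_i}+2\sum_i\varepsilon_i. \tag{4.1}$$

**Proof.** The function

$$\Phi(t)=\int_0^1J_{\lambda(u)}(\{i:t_i>u\})\,du=\sum_ma_m\max_{i:m_i\ne0}t_i+\sum_i\psi(t_i)$$

is convex. Fix $m$, and let $\gamma_i$ be the fractions in (3.3). By Jensen's inequality,

$$\exp\Big(-R\sum_i\gamma_it_i\Big)\le\sum_i\frac{\gamma_i}{w_i}=\frac{|m|^2}{\sum_jw_jm_j^2}\le|m|^2\exp\Big(-R\max_{i:m_i\ne0}t_i\Big).$$

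Take logarithms, sum with weights $a_m$, and use the convexity of $\Phi$:

$$\Phi(\bar t)\le\frac1R\sum_ma_m\ln|m|^2+\frac1T\sum_{q,i}\big[\phi_i(t^q)t_i^q+\psi(t_i^q)\big]. \tag{4.2}$$

Replacing $\phi_i(t^q)$ by $G_i^q$ changes the expectation of the right-hand side by at most $\sum\varepsilon_i$.

Next we use the argument of [17]. Fix $i$ and omit it from the notation. If $h^q>0$, strong convexity in (3.5) gives, for every $v\in[0,1]$,

$$G^q(t^{q+1}-v)+\psi(t^{q+1})-\psi(v)\le\frac{h^q}2\big[(v-t^q)^2-(v-t^{q+1})^2-(t^{q+1}-t^q)^2\big].$$

Add the inequality $G^q(t^q-t^{q+1})\le\frac12h^q(t^{q+1}-t^q)^2+(G^q)^2/(2h^q)$ and sum over $q$. Steps with $h^q=0$ have a nonpositive left-hand side. Since $h^q$ is nondecreasing, the squares containing $v$ contribute at most $h^T/2$. Also $\sum(G^q)^2/h^q\le2h^T$ and $\psi(t^1)=0\le\psi(t^{T+1})$. Hence

$$\frac1T\sum_q\big[G^qt^q+\psi(t^q)\big]\le\min_v\big[\bar Gv+\psi(v)\big]+\frac{3h^T}{2T}, \tag{4.3}$$

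where a bar denotes the average over $q$. The minimum equals $\int_0^1\min(\bar G,\lambda(u))\,du$, because the schedule is nonincreasing.

We have $\mathsf Eh_i^T\le\sqrt{TV_i}$. Orthogonality of martingale differences gives $\mathsf E|\bar G_i-\bar\phi_i|\le\sqrt{V_i/T}+\varepsilon_i$. Finally, (3.3) implies $\sum_{i\in y}\bar\phi_i\le F(y)$ for every $y$, so $\sum_i\min(\bar\phi_i,\lambda)\le J^*(\lambda)$. Summing (4.3) over $i$ and substituting in (4.2) proves (4.1). □

**Assertion 3.** *Let $\Delta=\sum_i(F(\{i\})-b_i)_+$. For the schedule (3.6) and any ranking,*

$$L_\sigma\le\Delta+\Big(2B\int_0^1L_\sigma(\lambda(u))\,du\Big)^{1/2}.$$

**Proof.** The function $F$ is subadditive. Hence a minimizer of $J_\lambda$ contains every $i$ with $F(\{i\})<\lambda$, and the slope of the piecewise linear function $J^*$ is at most $\#\{i:F(\{i\})\ge\lambda\}$. For $\lambda\ge\lambda_0$ it follows that

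$$J^*(\lambda)-J^*(\lambda_0)\le H(\lambda)-H(\lambda_0)+\Delta .$$

The minimum of $J_\lambda$ over tails is nondecreasing in $\lambda$. With $l=L_\sigma(\lambda_0)-\Delta$ we obtain

$$L_\sigma(\lambda)\ge l-[H(\lambda)-H(\lambda_0)].$$

For large $\lambda$ the left-hand side vanishes, so $l\le B-H(\lambda_0)$. If $l>0$, then

$$B\int_0^1L_\sigma(\lambda(u))\,du=\int L_\sigma(\lambda)\,dH(\lambda)\ge\int_0^l(l-v)\,dv=\frac{l^2}2.\qquad□$$

**Proof of Theorem 1.** Restrict the integral defining $\kappa$ to $[\ln w_i-1,\ln w_i]$. This gives $\kappa(s)\ge(1-e^{-1})w_ie^{-sw_i}/(R+1)$. By (3.1) and the Cauchy–Schwarz inequality,

$$\mathsf EG_i^2\le\frac{(R+1)\|g_i\|_4^4}{\pi^4(1-e^{-1})}\int_0^\infty e^r\min(1,25e^{-2r})\,dr\le\frac{15(R+1)}{\pi^4}\|g_i\|_4^4, \tag{4.4}$$

since the integral equals 9. By (2.1), $\sum a_m\ln|m|^2\le\nu/\pi^2$. For any schedule, the right-hand side of (4.1) is therefore at most

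$$\frac{\nu}{\pi^2R}+\frac{5\sqrt{15}}{2\pi^2}\,\mu\sqrt{\frac{R+1}T}\le\frac32\mu T^{-1/3}.$$

This proves (a).

In (b), $\mathsf EB=\nu/\pi^2$. Since $F(\{i\})\le\nu_i/\pi^2$, we have $\mathsf E\Delta\le\mu/(\pi^2\sqrt T)$. The integrand in (4.1) is at least $L_\sigma(\lambda(u))$. Assertion 3 and the Cauchy–Schwarz inequality give

$$\mathsf EL_\sigma\le\frac{\mu}{\pi^2\sqrt T}+\frac{\sqrt3}{\pi}\mu T^{-1/6}\le\mu N^{-1/6}.\qquad□$$

## 5. Models with square integrable derivatives

If only $\nu$ is controlled, large derivatives may be confined to sets that a sample never meets. We show that they can be ignored after a slight smoothing.

We use Weissler's theorem [22]: on the circle with normalized measure, the operator multiplying the $j$th Fourier coefficient by $e^{-rj^2}$ is a contraction from $L_2$ to $L_4$ if $e^{2r}\ge3$. Restrict it to even functions and take tensor products. It follows that the operator $\mathcal P$ with kernel $\prod_jp_{r_j}(x_j,x_j')$ is such a contraction whenever all $r_j\ge1$. For a set $\Omega$ of measure $|\Omega|$, Hölder's inequality then gives

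$$\mathsf E\big[|g(x)g(x')|1_\Omega(x)\big]\le\|g1_\Omega\|_{4/3}\,\big\|\mathcal P|g|\big\|_4\le|\Omega|^{1/4}\|g\|_2^2. \tag{5.1}$$

**Proof of Theorem 2.** Since $L_\sigma\le\nu/\pi^2$, we may assume $N\ge8$ in the upper bound. Put

$$T=\lfloor N/4\rfloor,\quad R=T^{1/3},\quad M=\lceil T^{1/4}\rceil,\quad K=\lceil(\ln T)/100\rceil .$$

*Smoothing.* Consider the polynomial

$$Q(v)=\sum_{j=K}^{2K}\binom{2K}jv^j(1-v)^{2K-j}=\sum_{j=K}^{2K}c_jv^j,\qquad \Lambda:=\sum_j|c_j|\le9^K.$$

On $[0,1]$ we have $0\le Q\le1$. Markov's inequality for a binomial variable gives $1-Q(v)\le2(1-v)$. Define $\tilde F$, $\tilde\phi$ and $\tilde L_\sigma$ from the weights $\tilde a_m=a_mQ(e^{-|m|^2/K})$. Then $0\le F-\tilde F\le2\nu/(\pi^2K)$, and hence

$$L_\sigma\le\tilde L_\sigma+\frac{2\nu}{\pi^2K}. \tag{5.2}$$

*Truncation.* Let $U_i$ be the largest value of $|g_i|$ at $M$ independent uniform points. Put $\Omega_i=\{|g_i|>U_i\}$, and let $\tilde g_i$ equal $g_i$ outside $\Omega_i$ and zero on it. Then $\mathsf EU_i^2\le M\nu_i$. By exchangeability, $\mathsf E|\Omega_i|\le1/(M+1)$. Given these points, (5.1) and symmetry show that

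$$\mathsf E|g_i(x)g_i(x')-\tilde g_i(x)\tilde g_i(x')|\le2\nu_i|\Omega_i|^{1/4}\quad\text{if all }r_j\ge1. \tag{5.3}$$

*The modified estimator.* Draw $l$ with probability $|c_l|/\Lambda$. In (3.4) use the times $r_j=l/K+sw_j\ge1$, replace $g_i$ by $\tilde g_i$, and multiply by $\Lambda\operatorname{sign}c_l$. Without truncation, the expectation would be $\tilde\phi_i(t)$ by (3.2). By (3.1), (5.3) and the calculation (4.4), Assertion 2 applies to $\tilde F$ with

$$\varepsilon_i\le C\Lambda\nu_i|\Omega_i|^{1/4},\qquad \sqrt{V_i}\le C\Lambda\sqrt R\,U_i^2 .$$

For any schedule chosen before the recursion starts, we obtain

$$\mathsf E\int_0^1\tilde L_\sigma(\lambda(u))\,du\le C\Lambda\nu\,(MT^{-1/3}+M^{-1/4})\le C\Lambda\nu T^{-1/16}.$$

*The schedule.* Let $\pi^2b_i/\Lambda$ be the mean of $\tilde g_i^2$ at $T$ new uniform points. Apply (3.2) and (5.3) with all times equal to $l/K$:

$$\tilde F(\{i\})\le\sum_mm_i^2\tilde a_m\le\frac\Lambda{\pi^2}\big(\|\tilde g_i\|_2^2+2\nu_i|\Omega_i|^{1/4}\big).$$

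Thus $\mathsf EB\le\Lambda\nu/\pi^2$ and $\mathsf E\Delta\le C\Lambda\nu(MT^{-1/2}+M^{-1/4})$. Assertion 3 gives $\mathsf E\tilde L_\sigma\le C\Lambda\nu T^{-1/32}$. Since $\Lambda\le9T^{0.022}$, inequality (5.2) proves the upper bound. The number of runs is $M+3T\le N$.

*The lower bound.* Let $j=\lceil\log_2(4N)\rceil$ and $n=2j$. Fix a smooth function $\chi$ supported in $(0,\frac12)$ with $\int\chi^2=1$; then $(\int\chi)^2\le\frac12$. Choose one of the two halves $A$ of the index set at random, and independent uniform $e_i\in\{0,\frac12\}$. Put

$$f=\prod_{i\in A}\chi(x_i-e_i),\qquad\text{so that }\nu=j\|\chi'\|_2^2.$$

At the price $\lambda=1/(4j)$ we have $J^*\le\frac14$. Fixing any variable of $A$ costs at least $\frac12$, and retaining all variables costs $\frac12$. Therefore $L_\sigma\ge\frac14$ whenever the last variable of $\sigma$ belongs to $A$.

Run the method with all answers equal to zero. Its points meet the support of $f$ with probability at most $N2^{-j}\le\frac14$, and its last variable belongs to $A$ with probability $\frac12$. Hence the loss averaged over $f$ is at least $1/16\ge c\nu/\ln N$. □

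## 6. Counterexample

The usual rankings have no guarantee like Assertion 1 with a small loss, even when they are computed exactly. Fix an integer $\alpha\ge1$ and $0<\delta<1$. Take disjoint groups $U,V,W$ of sizes $j,j,2\alpha j$, where $j>2\alpha/\delta$. With $\xi_i=\sqrt{12}\,(x_i-\frac12)$, put

$$f=\sqrt{\frac{1-\delta}j}\,\Big(\prod_{i\in U}\xi_i\Big)\sum_{i\in V}\xi_i+\sqrt\delta\prod_{i\in W}\xi_i .$$

Here $D=1$, and $D_k^*\le\delta$ for $k=2j$. The model is linear in each variable, so $\tau_i=\nu_i/12=S_i^{tot}$. This index equals $(1-\delta)/j$ on $V$ and $\delta$ on $W$. The Shapley effects equal $(1-\delta)/(j(j+1))$ on $V$ and $\delta/(2\alpha j)$ on $W$.

All four criteria therefore place $W$ ahead of $V$. Their first $\alpha k$ variables miss $V$ entirely and leave $S_y^{tot}\ge1-\delta$.

## 7. Limits of methods with a bounded number of runs

In this section $N$ is fixed, an arbitrary method is given for each $n$, and $n\to\infty$. We may assume that no point is used twice. The symbols $o_P$ and $O_P$ denote orders in probability. Constants do not depend on $n$.

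### 7.1. Random models

Assign the indices independently to classes $A_1,A_2,A_3$ with probabilities $p_1,p_2,p_3$; the third class may be absent. Denote the partition by $A$, and put

$$\rho_j(x,x')=\frac1{np_j}\sum_{i\in A_j}\cos2\pi(x_i-x_i'),\qquad \rho=\sum_jp_j\rho_j .$$

The kernel $\rho$ does not depend on $A$. Let $P$ be a homogeneous polynomial of degree $d\ge3$ in the $\rho_j$ in which every monomial of that degree has a positive coefficient. Define

$$K_A=nP+e^{-|x-x'|^2},\qquad K_0=nP(\mathbf 1)\rho^d+e^{-|x-x'|^2}.$$

Products of positive semidefinite kernels are positive semidefinite, so

$$cK_0\preceq K_A\preceq CK_0 . \tag{7.1}$$

Given $A$, let $f$ be the centered Gaussian field with covariance $K_A+h^2e^{-|x-x'|^2/(2h^2)}$, where $0<h\le1$. Its realizations are infinitely differentiable.

**Assertion 4.** *Put $q_j=|z\cap A_j|/(np_j)$. For any choice of $h=h(n)$, uniformly over all groups,*

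$$D_y^{tot}=n[P(\mathbf 1)-P(q)]+o_P(n). \tag{7.2}$$

**Proof.** The two fields with exponential covariances have $L_2$ norms $O_P(1)$ and can be neglected. The field with covariance $nP$ has independent normal coefficients in the real trigonometric basis. Its total variance $D_y^{tot}$ is the sum of squares of those coefficients whose frequency involves $y$.

Expand $nP$ as a sum over $d$-tuples of indices. Tuples with a repeated index have total weight $O(1)$. The other tuples contribute exactly when they meet $y$. Since $|A_j|=np_j+o_P(n)$, this gives (7.2) for the expectation given $A$.

The Fourier coefficients of $\rho^d$ are the $d$-step probabilities of a simple random walk on $\mathbb Z^n$. They are $O(n^{-2})$ for $d\ge3$. Thus the variances of our coefficients are $O(1/n)$, and their sum is $O(n)$. By Bernstein's inequality for squares of normal variables, a deviation of size $\delta n$ has probability at most $2e^{-c_\delta n^2}$. A union bound over the $2^n$ groups completes the proof. □

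To prove a negative result it is enough to show that the returned group satisfies

$$D_y^{tot}-\beta D_k^*\ge c_0n-o_P(n), \tag{7.3}$$

where $c_0>0$, $P$ and the $p_j$ depend only on $\alpha$ and $\beta$. Indeed, given $A$, the values of $f$ have variance $O(n)$ and its derivatives have bounded variances. Gaussian moment bounds show that $D/n$ is uniformly integrable and that $\mathsf E\mu\le C_0n$, with $C_0$ independent of $N$. For $\varepsilon=c_0/(2C_0)$ and large $n$ we get $\mathsf E[D_y^{tot}-\beta D_k^*-\varepsilon\mu]>0$. Some realization of $f$ therefore violates (2.2), even with $\mu$ in place of $\nu$.

### 7.2. What the answers reveal

Fix $A$ and the random numbers of the method. The conditional law of each answer is given by the usual Gaussian regression formulas at the points chosen so far. Hence the joint density of the answers is the Gaussian density for those points, regarded as functions of the answers.

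As $h\to0$, this density converges pointwise to that of the following experiment. The field has covariance $K_A$, its values are observed exactly, and an independent standard normal vector is added to each gradient. By Scheffé's lemma the convergence holds in total variation, also after averaging over $A$ and the random numbers. Choosing $h(n)$ small enough, we may study the joint law of $A$ and $z$ in this limiting experiment.

Let $\Sigma_A$ be the covariance matrix of the observed gradients. For a pair of points $x,x'$ write $c_i=\cos2\pi(x_i-x_i')$ and $s_i=\sin2\pi(x_i-x_i')$. The term $nP$ contributes to the corresponding block the entries

$$4\pi^2\Big[1_{i=l}\,c_i\frac{P_j}{p_j}-\frac{s_is_l}n\,\frac{P_{jj'}}{p_jp_{j'}}\Big],\qquad i\in A_j,\ l\in A_{j'}, \tag{7.4}$$

where $P_j$ and $P_{jj'}$ are partial derivatives of $P$. The other contributions have bounded norm and do not depend on $A$. Thus $I\preceq\Sigma_A\preceq CI$. The same holds for the matrix $\Sigma_0$ computed from $K_0$.

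The squared norm of the vector of answers, in the metric of its inverse covariance matrix, is the sum of squares of the standardized innovations. It has a $\chi^2$ distribution and is $O_P(n)$. In particular, the observed gradients have squared norms $O_P(n)$.

Call an initial segment of the answers *blind* if its density $\mathsf p_A$ satisfies $\ln_+(\mathsf p_A/\mathsf q)=o_P(n)$ for some reference density $\mathsf q$. The reference may depend on the random numbers and on $A_3$, but not otherwise on $A$.

Put $p=p_1/(p_1+p_2)$. Let $\eta_i=(1_{A_1}(i)-p)/\sqrt{p(1-p)}$ outside $A_3$, and $\eta_i=0$ on $A_3$.

**Assertion 5.** *Consider a blind segment.*

*(a) If a vector $v$ is computed from it and $|v|^2=O_P(n)$, then $\sum v_i\eta_i=o_P(n)$.*

*(b) It remains blind when the next function value is appended.*

*(c) Suppose that the next block of answers has conditional law $\mathcal N(m,S)$. Let $\mathcal N(m_0,S_0)$ be a reference law determined by the segment, the random numbers and $A_3$. If $S$ and $S_0$ have spectra in $[1,C]$ and $|m-m_0|+\|S-S_0\|_{HS}=o_P(\sqrt n)$, then the extended segment is blind.*

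**Proof.** (a) Under the reference law the answers are independent of $\eta$, given $A_3$. By Hoeffding's inequality the event $\{|v|^2\le Ln,\ |\sum v_i\eta_i|>\delta n\}$ has reference probability at most $2e^{-cn}$, with $c=c(L,\delta)$. Its true probability is at most $2e^{-cn/2}+\Pr\{\mathsf p_A/\mathsf q>e^{cn/2}\}$, which tends to zero.

(b) As the reference, take the conditional law computed from $K_0$, with its variance multiplied by $n$. By (7.1), the conditional variances computed from $K_A$ and $K_0$ are comparable. By (7.1) and the $\chi^2$ bound, the squared standardized residual computed from $K_0$ is $O_P(n)$. Hence the logarithm of the density ratio increases by at most $\frac12\ln(Cn)+O_P(1)$.

(c) The Kullback–Leibler divergence of the two laws is at most $C(|m-m_0|^2+\|S-S_0\|_{HS}^2)=o_P(n)$. The expected positive part of the logarithm of a density ratio exceeds the divergence by at most 1. Apply Markov's inequality conditionally on $A$ and the segment. □

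### 7.3. Sequential designs

**Proof of Theorem 3.** Sufficiency follows from Theorem 2 and Assertion 1.

Let $1/\alpha+1/\beta>1$. Choose $p,p'$ with $1-1/\beta<p<p'<1/\alpha$. Then choose $d\ge3$ and $\delta>0$ so that

$$c_0=1-(\alpha p')^d-\beta(1-p+\delta)>0.$$

Use two classes, with $p_1=p$ and $p_2=1-p$, and put

$$P=p_1\rho_1^d+p_2\rho_2^d+\delta\rho^d,\qquad k=\lfloor p'n\rfloor .$$

We prove by induction that the whole sequence of answers is blind. Suppose that this is known for $r-1$ runs. These determine the first $r$ points. By Assertion 5(a), $\rho_j=\rho+o_P(1)$ for every pair of these points. Note also that

$$\sum_j\frac{1_{A_j}(i)1_{A_j}(l)}{p_j}=1+\eta_i\eta_l .$$

By (7.4), each block of $\Sigma_A-\Sigma_0$ therefore equals

$$-\frac{4\pi^2d(d-1)\rho^{d-2}}n\,\big(s_i\eta_i\,s_l\eta_l\big)_{i,l}+o_P(1), \tag{7.5}$$

with the remainder measured in operator norm. In particular $\|\Sigma_A-\Sigma_0\|_{HS}=o_P(\sqrt n)$.

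*Regression on earlier gradients.* Let $Y$ be the vector of the first $r-1$ observed gradients. Let $m_A,S_A$ be the mean and covariance given by the regression formulas for the next gradient on $Y$ alone, using $\Sigma_A$. Define $m_0,S_0$ in the same way from $\Sigma_0$. The matrices $S_A^{-1}$ and $S_0^{-1}$ are blocks of $\Sigma_A^{-1}$ and $\Sigma_0^{-1}$. Hence $\|S_A-S_0\|_{HS}=o_P(\sqrt n)$.

There is a vector $w$ with zero last block such that $\Sigma_0w=(Y,m_0)$. It is computed from the blind segment, and $|w|^2=O_P(n)$. Apply Assertion 5(a) to the coordinatewise products of the blocks of $w$ with the vectors $s$. Formula (7.5) then gives

$$\Sigma_Aw=(Y,m_0)+o_P(\sqrt n).$$

The regression operator for $\Sigma_A$ has bounded norm, and it maps the first $r-1$ blocks of $\Sigma_Aw$ to the last one. Therefore $|m_A-m_0|=o_P(\sqrt n)$.

*The effect of earlier values.* For fixed points and fixed $A$, regress the first $r$ values on the first $r$ gradients. Let $\zeta_r\in\mathbb R^r$ be the residual, standardized to unit covariance. It is uncorrelated with the earlier gradients, so

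$$\zeta_r=W\zeta_{r-1}+W'Z_r,\qquad WW^{\mathsf T}+W'W'^{\mathsf T}=I,$$

where $Z_r$ is the standardized innovation of the $r$th run. In the sequential experiment, $W$ and $W'$ are determined by $A$ and the past, while $Z_r$ is conditionally standard normal. Thus $\mathsf E|\zeta_r|^2\le\mathsf E|\zeta_{r-1}|^2+r$, and $|\zeta_{r-1}|=O_P(1)$.

Consequently, including the earlier values in the regression changes $m_A$ by $O_P(1)$. It changes $S_A$ by a matrix of bounded rank and norm, and the resulting covariance is still at least $I$. Assertion 5(c) applies to the new gradient, and Assertion 5(b) to the new value. This completes the induction.

*The returned group.* Apply Assertion 5(a) to the indicator of $z$. It gives $q_j=|z|/n+o_P(1)\le\alpha p'+o_P(1)$. By (7.2),

$$D_y^{tot}\ge n[1-(\alpha p')^d]-o_P(n).$$

On the other hand, $|A_1|\le k$ with probability tending to one. Retaining $A_1$ shows that $D_k^*\le n(1-p+\delta)+o_P(n)$. This proves (7.3). □

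### 7.4. Fixed designs and methods without derivatives

**Proof of Theorem 4.** We use a random version of the example in Section 6. Take $p_1=p_3=1/(8\alpha)$, $p_2=1-2p_1$ and an integer $d>4\beta/p_1$. Put

$$P=p_1\rho_1\rho_3^{d-1}+\frac{p_2\rho_2^d+\rho^d}d,\qquad k=\lfloor3p_1n\rfloor .$$

If only values are used, the answers are blind by Assertion 5(b).

If the points are chosen in advance, they are independent of $A$. Hence $\rho_j=\rho+o_P(1)$ for every pair of points. Form a matrix $\Sigma'$ from $\Sigma_A$ by deleting the second term of (7.4) and replacing each $\rho_j$ by $\rho$. The deleted part has bounded rank and norm, so $\|\Sigma_A-\Sigma'\|_{HS}=o_P(\sqrt n)$. After the replacement,

$$P_1/p_1=P_2/p_2=2\rho^{d-1},\qquad P_3/p_3=d\rho^{d-1}.$$

Thus $\Sigma'$ depends on the partition only through $A_3$. The kernels $c_i\rho^{d-1}$ are positive semidefinite, so $I\preceq\Sigma'\preceq CI$.

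Reveal the $N$ values first; they are blind. Given them, the vector of gradients has a mean of norm $O_P(1)$. Its covariance is at least $I$, and differs from $\Sigma_A$ by a matrix of bounded rank and norm. By Assertion 5(c) with the reference $\mathcal N(0,\Sigma')$, all the answers are blind.

In both cases Assertion 5(a) gives

$$q_1=\frac{|z\setminus A_3|}{n(1-p_3)}+o_P(1)\le\frac37+o_P(1).$$

By (7.2), $D_y^{tot}\ge p_1n/2-o_P(n)$. Retaining $A_1\cup A_3$ shows that $D_k^*\le2n/d+o_P(n)$. Hence (7.3) holds with $c_0=p_1/2-2\beta/d>0$. □

## 8. Normally distributed random variables

The upper bounds also hold for independent standard normal inputs, with different absolute constants. Use the Hermite expansion, and take

$$x_j'=e^{-r_j}x_j+\sqrt{1-e^{-2r_j}}\,Z_j,\qquad\omega_r=e^{-r},$$

where the $Z_j$ are independent standard normal variables. Formulas (2.1) and (3.2) remain valid with $m_j^2$ replaced by $m_j$ and $\pi^2$ by 1. Nelson's theorem [23] gives the same contraction from $L_2$ to $L_4$ for $e^{2r}\ge3$. With these substitutions, the proofs of Theorem 1 and of the upper bound in Theorem 2 are unchanged.

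## 9. Conclusions

A sequential derivative based criterion is constructed for independent uniform inputs. Its ranking competes with all groups of variables at all prices, up to an expected loss $\varepsilon\nu$, after a number of runs that does not depend on the dimension. If only square integrability of the derivatives is assumed, the best possible order of the loss is $\nu/\ln N$. With fourth moments the loss decreases polynomially. The exponents in Theorem 1 are not claimed to be optimal.

The attainable trade-offs between the number of retained variables and the error are exactly those with $1/\alpha+1/\beta\le1$. All of them are lost if derivatives are unavailable or if the design is fixed in advance.

## 10. Practical conclusions

1) If an adjoint code is available, recursion (3.5) can be used to select the variables to be fixed. The proposed group can then be checked by a direct Monte Carlo estimate of $S_y^{tot}$.

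2) With the ranking of Theorem 1(b), retaining the first $2k$ variables gives, for every $k$,
$$\mathsf ES_y^{tot}\le2\frac{D_k^*}D+2\frac\mu DN^{-1/6}.$$

3) The guarantees are most useful when $n$ is large and $\mu/D$ is moderate. They are worst-case bounds, and no numerical tests are reported here. The modification in Theorem 2 is mainly of theoretical interest.
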